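\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Risk}{\mathcal R}

\begin{document}

\title[Zero-shot super-resolution]{Sharp Rates for Zero-Shot Super-Resolution in Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a nonlinear operator can be learned at full resolution from $N$ training pairs when each input function is seen at only $k$ points. For inputs of smoothness $s$ in $d$ variables, a fixed grid cannot give an error below the order $k^{-s/d}$. We show that random points remove this barrier. For operators of smoothness $r$ the minimax error has order $\min(k,\log N)^{-rs/d}$ over all input laws on a H\"older ball, and $\min(k,\log N)^{-r(s/d+1/2)}$ for Gaussian inputs. For holomorphic operators it is $\exp(-\Theta(\min(k\log k,\log N)))$. The distribution-free rates are attained by averaged Leray-Schauder mappings, and no adaptive placement of the points improves any of the three rates.
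\end{abstract}

\maketitle

\section{Introduction}

Operator learning seeks to reconstruct a map between function spaces, such as the solution map of an unknown equation, from examples of inputs and outputs. Its approximation theory goes back to \cite{Chen}, and its practical use to architectures such as those of \cite{DeepONet,FNO}.

A training function is rarely available in full. One has its values at finitely many points, which we call \emph{sensors}. Zappala \cite{Z} asks whether a model trained on such data is an operator between function spaces, or only a map between Euclidean spaces of sensor values. The test he considers is to evaluate the model at a finer resolution than the one used in training. Success in this test is known as \emph{zero-shot super-resolution}. The model of \cite{Z} is built from Leray-Schauder mappings, following \cite{Zproj}, and is a universal approximator. However, its version based on point values gains accuracy by adding sensors. This leaves open whether data with a given number of sensors can determine what the operator does below the scale of the sensors.

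Earlier work treats other sides of this question. Aliasing in neural operators is studied in \cite{ReNO}, and failures of super-resolution are documented in \cite{False}. The article \cite{VIDON} proves approximation results for a model that accepts random sensors. Subedi and Tewari \cite{ST} show that super-resolution can be impossible even when the inputs are known on the whole continuum, and that H\"older regularity of the outputs is a sufficient condition for it. For fully observed inputs, the sample complexity of finitely smooth operators is studied in \cite{KLM,AGM,AMP}. Sharp rates for Lipschitz operators under product measures are obtained in \cite{Liu}, and minimax exponents for holomorphic operators in \cite{HWZ}; see also the survey \cite{BFN}. For \emph{linear} models, it is known in functional data analysis that a few random points per curve allow consistent estimation \cite{YMW}. To our knowledge, no minimax rate in the number of sensors was known for smoothness classes of nonlinear operators.

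In this article we find these rates, jointly in the number $N$ of samples and the number $k$ of sensors per sample. The inputs have smoothness $s$ in $d$ variables, and the learned operator is tested on fully resolved inputs. The results are as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Input law & Operators & Fixed grid & Random sensors\\
\hline
unknown & $C^r$ & $\gtrsim k^{-\min(r,1)s/d}$ & $\asymp\min(k,\log N)^{-rs/d}$\\
unknown & holomorphic & $\gtrsim k^{-s/d}$ & $e^{-\Theta(\min(k\log k,\log N))}$\\
Gaussian & $C^r$ & $\gtrsim k^{-\min(r,1)s/d}$ & $\asymp\min(k,\log N)^{-r(s/d+1/2)}$\\
\hline
\end{tabular}
\end{center}

\noindent
The last column is Theorems~\ref{thm:smooth}, \ref{thm:holo} and~\ref{thm:gauss}, and the one before it is Proposition~\ref{prop:grid}. On a fixed grid, no smoothness of the operator brings the error below the interpolation error of the grid. With random sensors, smoothness of the operator makes up for resolution of the data. For finitely smooth operators, order $\log N$ sensors are necessary and sufficient to match the rate for fully observed inputs. For holomorphic operators, order $\log N/\log\log N$ sensors are necessary and sufficient for an algebraic rate, whereas a fixed grid needs a power of $N$.

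Our approach does not try to recover any training input below the sensor scale. We compute a Leray-Schauder mapping from random sensors, attach a polynomial to each of its centers, and average the model over the sensors. The loss of the averaged model has an unbiased estimate from two groups of sensors. This use of independent partial views is borrowed from learning with partially observed attributes \cite{CSS}. The Gaussian case needs a different tool, an observability inequality on Wiener space (Proposition~\ref{prop:obs}). The lower bounds hide the sign of the operator in a parity, an obstruction familiar from learning with restricted focus of attention \cite{BD}. A related gain from pooling many sparsely observed individuals appears in \cite{TKV}.

Section~\ref{sec:theory} contains the construction and the proofs of the rates. Section~\ref{sec:algo} describes the resulting algorithm, and shows that one point value of each regular output is enough. Section~\ref{sec:ex} gives examples.

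\section{Theoretical Construction}\label{sec:theory}

We begin with the mapping used in \cite{Z,Zproj}. Suppose that the open balls of radius $\epsilon$ centered at $x_1,\dots,x_m$ cover a compact subset of a Banach space. On this subset the \emph{Leray-Schauder mapping} is
\begin{equation}\label{eq:LS}
u\longmapsto \frac{\sum_i\nu_i(u)x_i}{\sum_i\nu_i(u)},\qquad \nu_i(u)=(\epsilon-\|u-x_i\|)_+ .
\end{equation}
It moves every point by less than $\epsilon$. We will evaluate its weights on random sensors, after formulating the learning problem.

Let $D=\R^d/\mathbb Z^d$, and let $V$ be a separable infinite-dimensional real Hilbert space. Let $\mu$ be a probability measure on $C(D)$ and $T$ an operator with values in $V$. The training pairs $(u_i,y_i)$, $i\le N$, are independent copies of a pair $(u,y)$ with
\[
u\sim\mu,\qquad \E[y\mid u]=T(u),\qquad \E[\|y\|^2\mid u]\le\sigma^2 .
\]
We allow any $1\le\sigma\le N^{1/8}$. Independently of the pairs, we draw independent uniform points $t_i\in D^k$. The learner sees only
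\[
\big(t_i,\ u_i(t_i),\ y_i\big),\qquad i=1,\dots,N,
\]
where $u_i(t_i)\in\R^k$ is the list of values at the $k$ sensors. It returns an operator $\widehat T$ that acts on whole functions. Writing $\|\cdot\|_\mu$ for the norm of $L^2(\mu;V)$ or $L^2(\mu)$, we set
\[
\Risk_{N,k}(\mathcal F,\mathcal M)=\inf_{\widehat T}\ \sup\ \big(\E\|\widehat T-T\|_\mu^2\big)^{1/2}.
\]
The supremum is over $T\in\mathcal F$, $\mu\in\mathcal M$ and all laws of $y$ as above. For $k=\infty$ the learner sees each $u_i$ in full. An \emph{adaptive} learner may place the $k$ sensors of each input one at a time, using the outputs and all previous readings.

Fix $s>0$, and let $\K$ be the unit ball of $C^s(D)$. That is, the derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, and those of top order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $1$. Let $\mathcal P(\K)$ be the set of all probability measures on $\K$. We consider two classes of operators.
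\begin{itemize}
\item Let $r=q+\theta$, with $q\ge0$ an integer and $0<\theta\le1$. For a Banach space $X$, the class $\mathcal C^r(X)$ consists of the $q$ times Fr\'echet differentiable maps $T:X\to V$ with $\|D^pT(u)\|\le1$ for $0\le p\le q$ and $\|D^qT(u)-D^qT(v)\|\le\|u-v\|^\theta$. These are the usual norms of multilinear maps.
\item Let $0<\delta\le1$. The class $\mathcal A_\delta$ consists of the maps $T:\K\to V$ that have a holomorphic extension, bounded by $1$, from the $\delta$-neighborhood of $\K$ in $C(D;\mathbb C)$ to the complexification of $V$.
\end{itemize}

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,s,r,\delta$ and on the constants in \eqref{eq:gauss} below. They never depend on $N$, $k$, $\sigma$ or the grid. All rates are asserted for $N$ and $k$ larger than such a constant. A \emph{grid} is the partition of $D$ into $n=h^{-d}$ half-open cubes of side $h$, where $1/h\ge2$ is an integer.

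Our first step is to show how to train an averaged model. A \emph{dictionary with $\kappa$ sensors and complexity $B$} is an indexed family of at most $B$ Borel functions $\phi:D^\kappa\times\R^\kappa\to\R$ such that $|\phi(t,u(t))|\le B$ for all $t\in D^\kappa$ and $u\in\K$. For coefficients $a_\phi\in V$ with $\|a_\phi\|\le B$ we put
\begin{equation}\label{eq:model}
M_a=\sum_\phi a_\phi\phi,\qquad T_a(u)=\int_{D^\kappa}M_a(t,u(t))\,dt .
\end{equation}
If $k\ge2\kappa$, let $t_i'$ and $t_i''$ be the first two groups of $\kappa$ sensors of the $i$-th sample. The \emph{two-view loss} is
\begin{equation}\label{eq:loss}
\mathcal L(a)=\frac1N\sum_{i=1}^N\big\langle M_a(t_i',u_i(t_i'))-y_i,\ M_a(t_i'',u_i(t_i''))-y_i\big\rangle .
\end{equation}

\begin{lemma}\label{lem:two}
Let $\mu\in\mathcal P(\K)$, $k\ge2\kappa$ and $B\le N^{1/24}$. If $\hat a$ minimizes $\mathcal L$ to within $1/N$, then
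\[
\E\|T_{\hat a}-T\|_\mu^2\le\inf_a\|T_a-T\|_\mu^2+7N^{-1/4}.
\]
\end{lemma}

\begin{proof}
A measurable $\hat a$ can be selected from a countable dense set of coefficients. Up to a term that does not depend on $a$, the loss equals
\begin{equation}\label{eq:quad}
\sum_{\phi,\phi'}\langle a_\phi,a_{\phi'}\rangle\widehat G_{\phi\phi'}-2\sum_\phi\langle a_\phi,\hat c_\phi\rangle .
\end{equation}
Here $\widehat G_{\phi\phi'}$ is the sample mean of $\phi(t',u(t'))\phi'(t'',u(t''))$, and $\hat c_\phi$ is the sample mean of $\frac12\big(\phi(t',u(t'))+\phi(t'',u(t''))\big)y$. Given $u$, the variables $t',t'',y$ are independent. Hence replacing $\widehat G,\hat c$ by their expectations $G,c$ turns \eqref{eq:quad} into $\|T_a-T\|_\mu^2-\|T\|_\mu^2$. Uniformly in $a$, this replacement changes \eqref{eq:quad} by at most
\[
B^3\|\widehat G-G\|_{\rm Frob}+2B\sum_\phi\|\hat c_\phi-c_\phi\| .
\]
The expectation of this quantity is at most $(B^6+2\sigma B^3)/\sqrt N\le3N^{-1/4}$. Using the bound once at $\hat a$ and once at a competitor proves the lemma.
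\end{proof}

To evaluate \eqref{eq:LS} on sensors we need a sampling inequality. It is of a standard kind, see \cite{NWW}, and we include its short proof. Functions and point sets on $D$ are extended periodically to $\R^d$.

\begin{lemma}\label{lem:norming}
Let $\nu>0$, and let the finite set $E$ meet every cube of a grid. There is an odd integer $A=A(\nu,d)$ such that, for every grid cube $R$,
\[
\sup_R|v|\le2\max_{E\cap R^*}|v|+C_\nu h^\nu[v]_{\nu,R^*}.
\]
Here $R^*$ is the concentric cube of side $Ah$, and $[v]_{\nu,R^*}$ is the top-order seminorm of $C^\nu(R^*)$.
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $v$ of degree $\lceil\nu\rceil-1$ at the center of $R$. Then $|v-p|\le C_\nu(Ah)^\nu[v]_{\nu,R^*}$ on $R^*$. By scaling and equivalence of norms, $|\nabla p|\le C_\nu(Ah)^{-1}\sup_{R^*}|p|$ on $R^*$. Every point of $R^*$ is within $\sqrt d\,h$ of $E\cap R^*$. For $A$ large this gives $\sup_{R^*}|p|\le2\max_{E\cap R^*}|p|$, and the claim follows.
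\end{proof}

We can now build the model. In the next lemma the grid size $n$ controls the radius of the Leray-Schauder cover, $P$ is the degree of the local polynomials, and $L$ controls the finest scale that the model resolves. The number of sensors does not depend on $L$. We put $\gamma=\min(s,1)$.

\begin{lemma}\label{lem:LS}
There is a constant $C_0$ with the following property. Let $\Lambda\ge1$. For every grid and all integers $P,L\ge0$ there is a dictionary with $n+P$ sensors and complexity $\exp(C_\Lambda(n+P+L))$ such that the following holds. Let $T:\K\to V$. Suppose that for every $x\in\K$ there are $p$-linear maps $A^x_p:C(D)^p\to V$ with $\|A^x_p\|\le\Lambda^p$ and
\[
\Big\|T(u)-\sum_{p=0}^PA^x_p[u-x,\dots,u-x]\Big\|\le\epsilon
\]
whenever $u\in\K$ and $\|u-x\|_\infty\le C_0h^s$. Then some model \eqref{eq:model} satisfies
\[
\sup_{u\in\K}\|T(u)-T_a(u)\|\le\epsilon+(C\Lambda)^P2^{-\gamma L/2}.
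\]
\end{lemma}

\begin{proof}
By the Kolmogorov--Tikhomirov theorem \cite{KT}, $\K$ has an $h^s$-net $x_1,\dots,x_m\in\K$ in the uniform norm with $m\le e^{Cn}$. Let $\Omega\subset D^n$ be the set of configurations with one point in each grid cube. Its measure is $|\Omega|=n!/n^n\ge e^{-n}$. For $t\in D^n$ and $z\in\R^n$ define
\begin{equation}\label{eq:weights}
\nu_i(t,z)=\Big(2h^s-\max_{j\le n}|z_j-x_i(t_j)|\Big)_+,\qquad
w_i(t,z)=\frac{\mathbf 1_\Omega(t)}{|\Omega|}\,\frac{\nu_i(t,z)}{\sum_{i'}\nu_{i'}(t,z)},
\end{equation}
with $0/0=0$. The denominator is positive if $z=u(t)$ with $u\in\K$. So the functions $\bar w_i(u)=\int w_i(t,u(t))\,dt$ form a partition of unity on $\K$. By Lemma~\ref{lem:norming}, $\bar w_i(u)>0$ implies $\|u-x_i\|_\infty\le C_0h^s$ for a constant $C_0$.

Next we discretize the polynomials on a sparse grid, as in \cite{Smolyak}. Write $\langle v\rangle_I$ for the mean of $v$ on a cube $I$. For $l\ge0$ let $Q_lv=\sum_I\langle v\rangle_Ib_I$, where $I$ runs over the dyadic cubes of side $2^{-l}$ and $b_I$ is the periodic multilinear hat function at the lower corner of $I$. Put $Q_{-1}=0$ and $\Delta_l=Q_l-Q_{l-1}$. For $v\in2\K$ we have $v=\sum_l\Delta_lv$ and $\|\Delta_lv\|_\infty\le C2^{-\gamma l}$. Thus
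\[
A^{x_i}_p[v,\dots,v]=\sum_{l_1,\dots,l_p\ge0}A^{x_i}_p[\Delta_{l_1}v,\dots,\Delta_{l_p}v].
\]
The terms with $l_1+\dots+l_p>L$ have total norm at most
\[
\Lambda^p\,2^{-\gamma L/2}\Big(\sum_{l\ge0}C2^{-\gamma l/2}\Big)^p .
\]
Summed over $p\le P$, this is at most $(C\Lambda)^P2^{-\gamma L/2}$.

There are at most $2^{L+p}$ remaining multi-indices. Expanding the $\Delta_{l_j}$, each of them gives at most $2^{dL+p}$ terms
\[
\pm A^{x_i}_p[b_{I_1},\dots,b_{I_p}]\prod_{j=1}^p\langle v\rangle_{I_j},\qquad\text{with }\prod_{j=1}^p|I_j|^{-1}\le2^{dL}.
\]
For every center $x_i$, every $p\le P$ and every such term, we include in the dictionary the function
\begin{equation}\label{eq:feature}
\phi(t,z)=w_i\big((t_j,z_j)_{j\le n}\big)\prod_{j=1}^p\frac{\mathbf 1_{I_j}(t_{n+j})}{|I_j|}\big(z_{n+j}-x_i(t_{n+j})\big).
\end{equation}
It does not depend on $T$. We give it the coefficient $\pm A^{x_i}_p[b_{I_1},\dots,b_{I_p}]$, whose norm is at most $\Lambda^P$. For $u\in\K$ we have $|\phi(t,u(t))|\le e^n2^{dL+P}$, and there are at most $m(P+1)2^{(d+1)L+2P}$ functions. This proves the complexity bound.

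The factors in \eqref{eq:feature} use different sensors, so
\[
\int\phi(t,u(t))\,dt=\bar w_i(u)\prod_{j=1}^p\langle u-x_i\rangle_{I_j}.
\]
Hence $T_a(u)$ is the convex combination, with weights $\bar w_i(u)$, of the truncated polynomials at the centers $x_i$. Each one with positive weight is within the stated distance of $T(u)$.
\end{proof}

We collect three tools for the lower bounds. First, fix a smooth function $\psi$ with compact support in $(-\frac12,\frac12)^d$ and $\psi(0)=1$. For a grid with centers $z_1,\dots,z_n$ put
\[
\psi_j=c_0h^s\,\psi\big((\cdot-z_j)/h\big).
\]
The constant $c_0$ is so small that every sum $\sum_jb_j\psi_j$ with $|b_j|\le1$ lies in $\K$.

Second, let $F:L^2(D)\to V$ be smooth and let $0<\rho\le1$. Then
\begin{equation}\label{eq:scale}
\|D^pF\|\le C\rho^{-p}\ \text{ for }0\le p\le q+1\quad\Longrightarrow\quad c\rho^rF\in\mathcal C^r(L^2).
\end{equation}
Indeed, $\|D^qF(u)-D^qF(v)\|\le C\rho^{-q}\min(1,\|u-v\|/\rho)\le C\rho^{-r}\|u-v\|^\theta$. By polarization, it is enough to check the hypothesis on derivatives along lines.

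The third tool is a criterion for the sign of an operator to be invisible.

\begin{lemma}\label{lem:hidden}
Let $u=v+\sum_{j=1}^nb_j\psi_j$ have law $\mu$, where $v$ and $b$ are random. Let $\|y\|\le1$ and $T(u)=\E[y\mid u]$. Suppose that $(v,b_J,y)$ and $(v,b_J,-y)$ have the same law for every set $J$ of at most $k$ indices, where $b_J=(b_j)_{j\in J}$. Then, for every $N$, every adaptive learner has root mean square error at least $\|T\|_\mu$ on one of the operators $T$, $-T$.
\end{lemma}

\begin{proof}
The pair $(u,-y)$ is valid data for $-T$. Give the learner all the $v_i$ and all the outputs, and answer a query in the $j$-th cube of a sample by revealing its coordinate $b_j$. Fix a possible sequence of queried samples and cubes. The event that this sequence occurs, and the answers on this event, are determined by the learner's own randomness, the $v_i$, the outputs, and at most $k$ fixed coordinates of $b$ in each sample. So the learner's information has the same law in the two cases. Finally, $\|\widehat T-T\|_\mu^2+\|\widehat T+T\|_\mu^2\ge2\|T\|_\mu^2$.
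\end{proof}

\begin{theorem}\label{thm:smooth}
Let $r,s>0$, and let $X=C(D)$ or $X=L^p(D)$ with $2\le p<\infty$. Then
\[
\Risk_{N,k}\big(\mathcal C^r(X),\mathcal P(\K)\big)\asymp\min(k,\log N)^{-rs/d},
\]
including for $k=\infty$. The lower bound holds also for adaptive learners, and for scalar outputs without noise.
\end{theorem}

\begin{proof}
By restriction, $\mathcal C^r(L^2)\subset\mathcal C^r(L^p)\subset\mathcal C^r(C(D))$. We prove the upper bound for the largest class and the lower bound for the smallest.

By Taylor's formula, Lemma~\ref{lem:LS} applies with $P=q$, $\Lambda=1$ and $\epsilon=(C_0h^s)^r$. Take $L=n$. The approximation error is then at most $Cn^{-rs/d}$, and the complexity is $e^{Cn}$. Choose the finest grid with $2(n+q)\le k$ and $e^{Cn}\le N^{1/24}$. Then $n\asymp\min(k,\log N)$, and Lemma~\ref{lem:two} gives the upper bound.

For the lower bound we use linear codes $\mathsf C_0\subset\mathsf C\subset\mathbb F_2^n$ of dimensions $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$. If the pair is chosen uniformly at random, a fixed nonzero vector lies in $\mathsf C\cup\mathsf C_0^\perp$ with probability at most $4\cdot2^{-n/2}$. At most $2^{0.47n}$ vectors have weight at most $n/10$. So for large $n$ we can fix a pair for which all nonzero vectors of $\mathsf C$ and of $\mathsf C_0^\perp$ have weight greater than $n/10$. In particular, $\mathsf C_0$ projects onto $\mathbb F_2^J$ whenever $|J|\le n/10$.

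Let $\mu$ be uniform on the functions $u_\omega=\sum_j(-1)^{\omega_j}\psi_j$, $\omega\in\mathsf C$. Their mutual distances in $L^2$ are at least $\rho=ch^s$. Let $\beta$ be smooth, supported in $(-\frac19,\frac19)$, with $\beta(0)=1$. Identify $\R$ with a line in $V$. For any $\chi:\mathsf C\to\{\pm1\}$, the operator
\[
T_\chi(u)=c\rho^r\sum_{\omega\in\mathsf C}\chi(\omega)\,\beta\big(\|u-u_\omega\|_2^2/\rho^2\big)
\]
lies in $\mathcal C^r(L^2)$ by \eqref{eq:scale}, since its summands have disjoint supports. We take $y=T_\chi(u)$.

First choose $n\asymp k$ with $n\ge10k$, and let $\chi$ be $1$ on $\mathsf C_0$ and $-1$ on its other coset. On each coset, any $k$ coordinates are uniformly distributed. Lemma~\ref{lem:hidden}, with $v=0$, gives the lower bound $c\rho^r\asymp k^{-rs/d}$.

Next choose $n\asymp\log N$ with $|\mathsf C|\ge2N$, and let the $\chi(\omega)$ be independent random signs. Even fully observed inputs leave at least half of the signs unseen. So the average squared error is at least $c^2\rho^{2r}/2$, which gives the lower bound $c(\log N)^{-rs/d}$.
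\end{proof}

For holomorphic operators we let the degree grow with the number of sensors.

\begin{theorem}\label{thm:holo}
Let $s>0$ and $0<\delta\le1$. Then
\[
\log\frac1{\Risk_{N,k}(\mathcal A_\delta,\mathcal P(\K))}\asymp\min(k\log k,\ \log N),
\]
including for $k=\infty$. The lower bound on the risk holds also for adaptive learners, and for scalar outputs without noise.
\end{theorem}

\begin{proof}
By Cauchy's estimates, the homogeneous Taylor polynomial of degree $p$ of $T$ at $x\in\K$ has norm at most $\delta^{-p}$. By polarization, the real part $A^x_p$ of the associated symmetric $p$-linear map has norm at most $(e/\delta)^p$. Once $C_0h^s\le\delta/2$, Lemma~\ref{lem:LS} therefore applies with $\Lambda=e/\delta$ and $\epsilon=(C_0h^s/\delta)^P$.

Take $P=n$ and $L=\lceil n\log n\rceil$. For large $n$, the approximation error is at most $e^{-cn\log n}$ and the complexity is at most $e^{Cn\log n}$. Choose the finest grid with $4n\le k$ and $e^{Cn\log n}\le N^{1/24}$. Then $n\log n\asymp\min(k\log k,\log N)$, and Lemma~\ref{lem:two} gives the upper bound on the risk.

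For the lower bound, choose $n\asymp k$ with $n>k$, and let $u=\sum_jb_j\psi_j$ with independent random signs $b_j$. The operator
\begin{equation}\label{eq:parity}
T(u)=\prod_{j=1}^{k+1}\frac{u(z_j)}2
\end{equation}
lies in $\mathcal A_\delta$. Its sign is symmetric and independent of any $k$ of the $b_j$. Lemma~\ref{lem:hidden} gives the lower bound $(c_0h^s/2)^{k+1}\ge e^{-Ck\log k}$.

Finally, let $\mu$ give mass $1/N$ to the constant function $1$ and the remaining mass to $0$, and let $T(u)=\pm u(0)/2$. With probability at least $1/4$ all training inputs vanish, and the data do not depend on the sign. So the squared risk is at least $1/(16N)$.
\end{proof}

We turn to Gaussian inputs. Let $(e_j)$ be the real trigonometric orthonormal basis of $L^2(D)$, ordered by the modulus of the frequency. Let $\mu_s$ be the law of
\begin{equation}\label{eq:gauss}
u=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad \lambda_j\asymp j^{-1-2s/d},
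\end{equation}
where the $\xi_j$ are independent standard normal variables. This covers the periodic Mat\'ern fields. Until the end of the proof of Theorem~\ref{thm:gauss}, we take $\mu=\mu_s$.

The field $u$ has continuous paths. Its Cameron--Martin space $H$ is the Sobolev space $H^{s'}(D)$, $s'=s+d/2$, with an equivalent norm. The map $\zeta\mapsto\E[\zeta u(\cdot)]$ is an isometry from the closed span $\mathcal H$ of the $\xi_j$ onto $H$. For Wick products, Mehler's formula and second quantization we refer to \cite{Janson}. For a grid we write
\[
\eta=h^{s'}=h^sn^{-1/2}=n^{-(s/d+1/2)} .
\]
We will use the following bound. If $0<\rho\le1/2$ and the points $\tau_j$ are $\rho$-separated in the maximum distance, then
\begin{equation}\label{eq:bumps}
\Big\|\sum_jc_j\psi\big((\cdot-\tau_j)/\rho\big)\Big\|_{H^\nu}\le C_\nu\,\rho^{d/2-\nu}|c|\qquad(\nu\ge0),
\end{equation}
where $|c|$ is the Euclidean norm. For integer $\nu$ this holds because the supports are disjoint. The other cases follow by H\"older's inequality for Fourier coefficients.

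\begin{lemma}\label{lem:zeros}
If $f\in H$ vanishes on a finite set $E$ that meets every cube of a grid, then
\[
\|f\|_*^2:=\sum_R\sup_R|f|^2\le Ch^{2s}\|f\|_H^2,
\]
where $R$ runs over the grid cubes. Consequently $\E\|u-\E[u\mid u(E)]\|_2^2\le Ch^{2s}$.
\end{lemma}

\begin{proof}
Let $g$ be a trigonometric polynomial with frequencies of modulus at most $2^i/h$, $i\ge0$. The Sobolev embedding on cubes of side $2^{-i}h$ and Bernstein's inequality give $\|g\|_*\le C(2^i/h)^{d/2}\|g\|_2$. Let $f_0$ be the part of $f$ with frequencies of modulus at most $1/h$, and fix an integer $\nu\ge s'$. We apply this estimate to the dyadic frequency blocks of $f-f_0$, and to the derivatives of $f_0$. This gives
\[
\|f-f_0\|_*\le Ch^s\|f\|_H,\qquad h^\nu\|\nabla^\nu f_0\|_*\le Ch^s\|f\|_H .
\]
On $E$ we have $|f_0|=|f-f_0|$. Apply Lemma~\ref{lem:norming} to $f_0$, square, and sum over $R$. The cubes $R^*$ have bounded overlap, so $\|f_0\|_*\le Ch^s\|f\|_H$. This proves the first claim. The second follows because the variance of $u(z)$ given $u(E)$ is $\sup\{f(z)^2:\|f\|_H\le1,\ f|_E=0\}$.
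\end{proof}

The next lemma is the source of the additional factor $n^{-r/2}$ in the Gaussian rate.

\begin{lemma}\label{lem:degree}
Let $\mathcal H'\subset\mathcal H$ be a closed subspace, and let $\rho^2=\E\|u-\E[u\mid\mathcal H']\|_2^2$. For $T\in\mathcal C^r(L^2)$, let $T_p$ be the part of its Hermite expansion that has degree $p$ in the variables orthogonal to $\mathcal H'$. Then
\[
\sum_{p>M}\|T_p\|_\mu^2\le C\Big(\frac{\rho^2}M\Big)^r\quad\text{for }M\ge2q+1,\qquad
\sum_{p>0}\|T_p\|_\mu^2\le\rho^{2\min(r,1)} .
\]
\end{lemma}

\begin{proof}
Write $u=u'+w$ with $u'=\E[u\mid\mathcal H']$. Then $w=\sum_j\zeta_jf_j$, where $(\zeta_j)$ is an orthonormal basis of the complement of $\mathcal H'$ and $\sum_j\|f_j\|_2^2=\rho^2$. The partial derivatives of order $q$ of $T$ in the variables $\zeta_j$ form the array
\[
\Phi(w)=\big(D^qT(u'+w)[f_{j_1},\dots,f_{j_q}]\big)_{j_1,\dots,j_q}\in\ell^2(V).
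\]
It satisfies $\|\Phi(w)-\Phi(\tilde w)\|^2\le\rho^{2q}\|w-\tilde w\|_2^{2\theta}$. By Gaussian integration by parts, its component of degree $p-q$ has squared norm $p(p-1)\cdots(p-q+1)\|T_p\|_\mu^2$.

Let $w'$ be an independent copy of $w$, and put $\tilde w=e^{-1/M}w+(1-e^{-2/M})^{1/2}w'$. Then $\E\|w-\tilde w\|_2^2\le2\rho^2/M$, and Mehler's formula gives
\[
2\sum_{p\ge q}\frac{p!}{(p-q)!}\big(1-e^{-(p-q)/M}\big)\|T_p\|_\mu^2=\E\|\Phi(w)-\Phi(\tilde w)\|^2\le\rho^{2q}\Big(\frac{2\rho^2}M\Big)^\theta .
\]
For $p>M$ we have $p-q\ge M/2$, so the coefficient of $\|T_p\|_\mu^2$ is at least $cM^q$. This proves the first bound. The second sum equals $\frac12\E\|T(u'+w)-T(u'+w')\|^2$, which is at most $\frac12(2\rho^2)^{\min(r,1)}$.
\end{proof}

We first use this to find a finite-dimensional model space. Hermite approximation of Lipschitz operators is developed in \cite{AGM}.

\begin{lemma}\label{lem:finite}
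For every grid there is an orthonormal set $\mathcal Z\subset L^2(\mu)$ with $|\mathcal Z|\le e^{Cn}$ whose orthogonal projection $P_{\mathcal Z}$ satisfies $\|T-P_{\mathcal Z}T\|_\mu\le C\eta^r$ for all $T\in\mathcal C^r(L^2)$.
\end{lemma}

\begin{proof}
Put $a=s/d$ and $x_i=2^i/n$ for $i\ge0$. Let $\rho_i^2=\sum_{j\ge2^i}\lambda_j$, so that $\rho_i^2\le Cn\eta^2x_i^{-2a}$. Choose $L\le C\log n$ with $\rho_L^{\min(r,1)}\le\eta^r$. Set
\[
M_i=2q+1+\begin{cases}nx_i^{-2a-1},&x_i\le1,\\ nx_i^{-a},&x_i>1.\end{cases}
\]
Let $\mathcal Z$ consist of the normalized Hermite products in the $\xi_j$ whose total degree in $(\xi_j)_{j\ge2^i}$ is at most $M_i$ for each $i<L$, and is zero for $i=L$. By Lemma~\ref{lem:degree},
\[
\|T-P_{\mathcal Z}T\|_\mu^2\le\eta^{2r}+C\sum_{i<L}\big(\eta^2\min(x_i,x_i^{-a})\big)^r\le C\eta^{2r}.
\]
On the block $2^i\le j<2^{i+1}$ there are at most $\binom{2^i+\lfloor M_i\rfloor}{2^i}$ choices of degrees. The logarithm of this number is bounded both by $2^i\log(e+eM_i/2^i)$ and by $M_i\log(e+e2^i/M_i)$. For $x_i\le1$ the first bound is at most $Cnx_i\log(2/x_i)$. For $x_i>1$ the second is at most $C(nx_i^{-a}+1)\log(2x_i)$. The sum over $i<L$ is at most $Cn+CL^2\le Cn$.
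\end{proof}

The polynomials in $\mathcal Z$ can have degree much larger than $n$, so we cannot spend one sensor on each factor as we did in \eqref{eq:feature}. The following inequality takes the place of that construction. Operators on $L^2(\mu)$ act on $L^2(\mu;V)$ coordinatewise.

\begin{proposition}\label{prop:obs}
There is a constant $C_1$ with the following property. For every grid and every $k\ge C_1n$, there is an operator $\Pi$ on $L^2(\mu)$ with $0\le\Pi\le I$ such that
\begin{align}
&\|T-\Pi T\|_\mu\le C\eta^r&&\text{for all }T\in\mathcal C^r(L^2),\label{eq:approx}\\
&\|\Pi F\|_\mu^2\le e^{Cn}\int_{D^k}\big\|\E[F\mid u(t)]\big\|_\mu^2\,dt&&\text{for all }F\in L^2(\mu).\label{eq:obs}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a random hierarchy of points.} The cubes of level $l\ge0$ are those of the grid of side $2^{-l}h$. We write $l(R)$ for the level of $R$. For each cube $R$, independently, let $\tau_R$ be uniform in the concentric cube $R^\circ$ of half the side. Call all cubes of level $0$ \emph{active}. Inductively, let $E_l$ be the set of points $\tau_R$ of the active cubes of level at most $l$, and call a cube of level $l+1$ active if it does not meet $E_l$.

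Every cube of level $l$ contains exactly one point of $E_l$. The set $E_l$ is $2^{-l}h/4$-separated, since each new point lies in the middle of a cube that contains no other point at that stage. We fix $\tau=(\tau_R)$ until Step 4.

Let $\mathcal H_l$ be the span of $u(E_l)$. These spaces increase, and their union is dense in $\mathcal H$. For active $R$ of positive level put
\[
g_R=h^{-s}\big(u(\tau_R)-\E[u(\tau_R)\mid u(E_0)]\big).
\]
For sums over active cubes of levels $1,\dots,l$, we claim that
\begin{equation}\label{eq:riesz}
C^{-1}2^{-ls}|c|\le\Big\|\sum_Rc_Rg_R\Big\|_\mu\le C2^{ld/2}|c| .
\end{equation}
The middle term is the supremum of $h^{-s}\sum_Rc_Rf(\tau_R)$ over all $f$ with $\|f\|_H\le1$ and $f|_{E_0}=0$. The upper bound follows from $\sum_Rf(\tau_R)^2\le2^{ld}\|f\|_*^2$ and Lemma~\ref{lem:zeros}. For the lower bound take $f=\sum_Rc_R\psi((\cdot-\tau_R)/\rho)$ with $\rho=2^{-l}h/4$. This function vanishes on $E_0$ and equals $c_R$ at $\tau_R$. By \eqref{eq:bumps}, $\|f\|_H\le C\rho^{-s}|c|$. This proves \eqref{eq:riesz}.

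Apply the Gram--Schmidt process to the $g_R$ in a fixed order of nondecreasing level. This gives independent standard normal variables $\zeta_R$. Those of level $l$ form a basis of $\mathcal H_l\ominus\mathcal H_{l-1}$.

\emph{Step 2: a projection.} Let $\alpha$ be a finitely supported multi-index on the cubes of positive level. Its weight is $w(\alpha)=\sum_Rl(R)\alpha_R$. If $\alpha$ is supported on active cubes, define the normalized Wick products
\[
Z_\alpha=\frac{:\!\prod_R\zeta_R^{\alpha_R}\!:}{\sqrt{\alpha!}},\qquad W_\alpha=\frac{:\!\prod_Rg_R^{\alpha_R}\!:}{\sqrt{\alpha!}} .
\]
Both are independent of $u(E_0)$, and the $Z_\alpha$ are the normalized Hermite products. Every $F\in L^2(\mu)$ has the orthogonal expansion $F=\sum_\alpha\E[FZ_\alpha\mid u(E_0)]\,Z_\alpha$. Let $\Pi_\tau$ be the orthogonal projection that keeps the terms with $w(\alpha)\le C_2n$, for a constant $C_2$ that we now choose.

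By Lemma~\ref{lem:zeros}, $\rho_l^2:=\E\|u-\E[u\mid\mathcal H_l]\|_2^2\le Cn\eta^24^{-ls}$. Choose $L\le C\log n$, independent of $\tau$, with $\rho_L^{\min(r,1)}\le\eta^r$. Put $M_l=n2^{-ls}+2q+1$, and fix $C_2$ such that $\sum_{l<L}M_l\le C_2n$.

The degree of $Z_\alpha$ in the variables orthogonal to $\mathcal H_l$ is $d_l(\alpha)=\sum_{l(R)>l}\alpha_R$, and $w(\alpha)=\sum_{l\ge0}d_l(\alpha)$. So $w(\alpha)>C_2n$ forces either $d_L(\alpha)>0$, or $d_l(\alpha)>M_l$ for some $l<L$. Lemma~\ref{lem:degree} gives
\begin{equation}\label{eq:approx-tau}
\|T-\Pi_\tau T\|_\mu^2\le\eta^{2r}+C\sum_{l<L}(\eta^22^{-ls})^r\le C\eta^{2r}.
\end{equation}

Let $\mathcal I$ be the set of all multi-indices with $w(\alpha)\le C_2n$, whether or not they are supported on active cubes. This set does not depend on $\tau$. With $x=2^{-d-1}$,
\[
|\mathcal I|\,x^{C_2n}\le\sum_\alpha x^{w(\alpha)}=\prod_{l\ge1}(1-x^l)^{-n2^{ld}}\le e^{2n}.
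\]
Hence $|\mathcal I|\le e^{Cn}$.

\emph{Step 3: reduction to few points.} Write $\zeta_R=\sum_{R'}B_{RR'}g_{R'}$, where $l(R')\le l(R)$. Let $(\mathbf e_R)$ be the standard basis of $\ell^2$ over the active cubes of positive level. Apply \eqref{eq:riesz} on each level and sum a geometric series. For a sufficiently large constant $\Lambda$, this shows that
\[
\mathbf e_R\mapsto\Lambda^{-l(R)}g_R\qquad\text{and}\qquad\mathbf e_R\mapsto\Lambda^{-l(R)}\sum_{R'}B_{RR'}\mathbf e_{R'}
\]
define contractions $\ell^2\to\mathcal H$ and $\ell^2\to\ell^2$.

Wick products are multilinear, so $Z_\alpha=\sum_\beta c_{\alpha\beta}W_\beta$, where only indices with $w(\beta)\le w(\alpha)$ occur. The $c_{\alpha\beta}$ are the matrix entries of the symmetric tensor powers of $B$ in their standard orthonormal bases. Symmetric tensor powers of a contraction are contractions; this is the basic property of second quantization \cite[Chapter 4]{Janson}. For the two maps above it gives
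\[
\|W_\beta\|_\mu\le\Lambda^{w(\beta)},\qquad\sum_\beta c_{\alpha\beta}^2\le\Lambda^{2w(\alpha)} .
\]

Fix $F$, and put $\Psi(E)=\|\E[F\mid u(E)]\|_\mu^2$ for finite $E\subset D$. This function increases with $E$. For $\beta\in\mathcal I$ let $E(\beta)=E_0\cup\{\tau_R:\beta_R>0\}$. If $\beta$ is supported on active cubes, then $W_\beta$ is a function of $u(E(\beta))$ and is independent of $u(E_0)$. By the conditional Cauchy--Schwarz inequality,
\[
\big\|\E[FW_\beta\mid u(E_0)]\big\|_\mu^2\le\|W_\beta\|_\mu^2\,\Psi(E(\beta)).
\]
Now $\|\Pi_\tau F\|_\mu^2$ is the sum of $\|\E[FZ_\alpha\mid u(E_0)]\|_\mu^2$ over at most $|\mathcal I|$ indices. Expanding $Z_\alpha$ and using Cauchy--Schwarz in $\beta$, we obtain
\begin{equation}\label{eq:few}
\|\Pi_\tau F\|_\mu^2\le|\mathcal I|\,\Lambda^{4C_2n}\sum_{\beta\in\mathcal I}\Psi(E(\beta)).
\end{equation}

\emph{Step 4: comparison with uniform sensors.} Fix $\beta\in\mathcal I$. Let $\mathcal S$ consist of the cubes of level $0$ and the cubes in the support of $\beta$. Put $\kappa=|\mathcal S|$ and $\ell=\sum_{R\in\mathcal S}l(R)$. Then $\ell\le C_2n$ and $\kappa\le C_1n$, where $C_1=1+C_2$. List the points $\tau_R$, $R\in\mathcal S$, in uniformly random order. The density of this list at $t\in D^\kappa$ is
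\[
\frac1{\kappa!}\prod_{R\in\mathcal S}|R^\circ|^{-1}\cdot\#\{\text{orderings }R_1,\dots,R_\kappa\text{ of }\mathcal S\text{ with }t_j\in R_j^\circ\text{ for all }j\}.
\]
A point and a level determine a cube. So such an ordering is determined by the sequence of levels $l(R_j)$. These are nonnegative integers with sum $\ell$, and there are at most $2^{\ell+\kappa}$ such sequences. Since $|R^\circ|^{-1}=n2^{d(l(R)+1)}$, the density is at most
\[
\frac{n^\kappa}{\kappa!}\,2^{(d+1)(\ell+\kappa)}\le e^{Cn}.
\]
As $\kappa\le k$ and $\Psi$ is increasing, it follows that $\E_\tau\Psi(E(\beta))\le e^{Cn}\int_{D^k}\Psi(t)\,dt$.

Finally, the construction is measurable in $\tau$, and we set $\Pi=\E_\tau\Pi_\tau$. Jensen's inequality and \eqref{eq:approx-tau} give \eqref{eq:approx}. Jensen's inequality, \eqref{eq:few} and the last estimate give \eqref{eq:obs}.
\end{proof}

\begin{theorem}\label{thm:gauss}
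Let $r,s>0$, and let $\mu_s$ be the Gaussian law \eqref{eq:gauss}. Then
\[
\Risk_{N,k}\big(\mathcal C^r(L^2),\{\mu_s\}\big)\asymp\min(k,\log N)^{-r(s/d+1/2)},
\]
including for $k=\infty$. The lower bound holds also for adaptive learners.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $k<\infty$, since a learner that sees whole inputs can draw its own sensors. Take a grid with $C_1n\le k$, and let $\mathcal Z$ and $\Pi$ be as above. For $Z\in\mathcal Z$, inequality \eqref{eq:obs} bounds $|\langle\Pi F,Z\rangle|$ by $e^{Cn}$ times the $L^2$ norm of $\E[F(u)\mid t,u(t)]$. By the Riesz representation theorem there is a function $\phi_Z$ with
\[
\E\big[F(u)\,\phi_Z(t,u(t))\big]=\langle\Pi F,Z\rangle\ \text{ for all }F\in L^2(\mu),\qquad\E\,\phi_Z(t,u(t))^2\le e^{Cn}.
\]
Define
\begin{equation}\label{eq:gauss-est}
\widehat T=\sum_{Z\in\mathcal Z}\Big(\frac1N\sum_{i=1}^N\phi_Z(t_i,u_i(t_i))\,y_i\Big)Z .
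\end{equation}
Its mean is $P_{\mathcal Z}\Pi T$. The bias is at most $\|T-P_{\mathcal Z}T\|_\mu+\|T-\Pi T\|_\mu\le C\eta^r$. Since $|\mathcal Z|\le e^{Cn}$, the variance is at most $\sigma^2e^{Cn}/N$. Choose the finest grid with $C_1n\le k$ for which this last factor $e^{Cn}$ is at most $N^{1/4}$. Then $n\asymp\min(k,\log N)$, and the variance is at most $N^{-1/2}$.

\emph{Construction for the lower bounds.} By \eqref{eq:bumps} we can decrease $c_0$ so that the Gram matrix $G=(\langle\psi_i,\psi_j\rangle_H)$ satisfies $G\le I/2$ for every grid. Let $\Sigma$ be the covariance operator of $\mu$, and put
\[
\zeta_j(u)=\langle u,\Sigma^{-1}\psi_j\rangle_{L^2},\qquad\vartheta_j(u)=\langle u,\psi_j\rangle_{L^2}/\|\psi_j\|_2^2 .
\]
The linear maps $\zeta,\vartheta:L^2\to\R^n$ have norm at most $C/\eta$. For $\zeta$ this is \eqref{eq:bumps} with $\nu=2s'$. For $\vartheta$ it holds because the $\psi_j$ are orthogonal in $L^2$ and $\|\psi_j\|_2\asymp\eta$.

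The vector $\zeta(u)$ has covariance $G$, and $\E[\zeta_j(u)u(\cdot)]=\psi_j$. Let $\xi'$ be an independent standard normal vector in $\R^n$, and set
\[
b=\zeta(u)+(I-G)^{1/2}\xi',\qquad v=u-\sum_jb_j\psi_j .
\]
Computing covariances shows that $b$ is standard normal and independent of $v$. Also $\vartheta(u)=\vartheta(v)+b$.

Embed $(\R^2)^{\otimes n}$ isometrically in $V$, and consider the unit vectors
\[
\Xi(x)=\bigotimes_{j=1}^n(\cos x_j,\sin x_j),\qquad x\in\R^n .
\]
We have $\langle\Xi(x),\Xi(x')\rangle=\prod_j\cos(x_j-x_j')=\E\cos\langle\omega,x-x'\rangle$, where $\omega$ is a vector of independent random signs. So the $p$-th derivative of $\Xi$ in a unit direction $e$ has squared norm $\E\langle\omega,e\rangle^{2p}$. By Khintchine's inequality this is bounded independently of $n$.

\emph{Lower bound in $k$.} Let $\varphi$ be the standard normal density. Given $(v,b)$, mark each index $j$ independently with probability $\mathbf 1_{\{|b_j|\le\pi\}}\varphi(\pi)/\varphi(b_j)$. The marks are then independent, each of probability $2\pi\varphi(\pi)>0$. Given $v$ and the marks, the $b_j$ are independent, and the marked ones are uniform on $[-\pi,\pi]$. Choose $n\asymp k$ so large that the event $\Omega$ that more than $k$ indices are marked has probability at least $1/2$. Put
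\[
y=c\eta^r\,\mathbf 1_\Omega\,\Xi(\vartheta(u)).
\]
Its conditional mean is
\[
T(u)=c\eta^r\,Q(\zeta(u))\,\Xi(\vartheta(u)),
\]
where $Q$ is the convolution of $b\mapsto\mathbb P(\Omega\mid b)$ with $N(0,I-G)$. Since $I-G\ge I/2$, the function $Q$ is the convolution of a $[0,1]$-valued function with $N(0,I/2)$. Its derivatives along lines are therefore bounded independently of $n$. By \eqref{eq:scale}, $T\in\mathcal C^r(L^2)$ for small $c$. Moreover $\|T\|_\mu\ge c\eta^r\,\mathbb P(\Omega)\ge c\eta^r/2$.

Let $|J|\le k$. On $\Omega$, take the first marked index $j\notin J$ and translate $b_j$ by $\pi$ modulo $2\pi$ within $[-\pi,\pi)$. This preserves the joint law of $v$, $b$ and the marks. It fixes $v$ and $b_J$, and changes the sign of $y$. Off $\Omega$ we have $y=0$. So Lemma~\ref{lem:hidden} applies, and gives the lower bound $ck^{-r(s/d+1/2)}$.

\emph{Lower bound in $N$.} Let $U$ be a Haar distributed orthogonal map of $(\R^2)^{\otimes n}$, and let $T_U(u)=c\eta^rU\,\Xi(\vartheta(u))$. This operator lies in $\mathcal C^r(L^2)$. Give the learner the whole inputs and the exact outputs. Let $P$ be the projection onto the span of the $N$ vectors $\Xi(\vartheta(u_i))$. Given the inputs, $U$ and $U(2P-I)$ have the same law and produce the same outputs. By the parallelogram identity, the average squared error is at least
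\[
c^2\eta^{2r}\,\E\|(I-P)\Xi(\vartheta(u))\|^2,
\]
where $u$ is a fresh input. Given $v$, the second moment matrix of $\Xi(\vartheta(v)+b)$ is a tensor product of $n$ matrices with largest eigenvalue $(1+e^{-2})/2<0.6$. Hence $\E\|P\,\Xi(\vartheta(u))\|^2\le N(0.6)^n$. Taking $n\asymp\log N$ with $N(0.6)^n\le1/2$ completes the proof.
\end{proof}

It remains to compare with the usual practice of using the same points for all samples.

\begin{proposition}\label{prop:grid}
Suppose that all training inputs are observed at the same $k$ prescribed points. Then, for every $N$, the minimax risk is at least $ck^{-\min(r,1)s/d}$ in the settings of Theorems~\ref{thm:smooth} and~\ref{thm:gauss}, and at least $ck^{-s/d}$ in the setting of Theorem~\ref{thm:holo}.
\end{proposition}

\begin{proof}
Take a grid with $n\asymp k$ and $n\ge2k$, and let $J$ index the cubes that contain no sensor. For inputs in $\K$, let $f=\sum_{j\in J}\psi_j$, let $\mu$ be uniform on $\{f,-f\}$, and put $z(u)=\langle u,f\rangle_{L^2}/\|f\|_2$. For Gaussian inputs, put $z(u)=\eta\,(\zeta_j(u))_{j\in J}$, with $\zeta$ as in the preceding proof. Here $\E\zeta_j^2=\|\psi_j\|_H^2\asymp1$. The lower estimate follows from Lemma~\ref{lem:zeros}, because $\psi_j$ vanishes at the corners of the grid.

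In both cases $z$ is a linear map on $L^2$ of norm at most $C$. The variable $z(u)$ is symmetric and independent of the sensor readings. It satisfies $\E|z|^2\asymp h^{2s}$ and $\E|z|^4\le3(\E|z|^2)^2$. If $T$ is an odd function of $z$, the noiseless data for $T$ and $-T$ have the same law, and the risk is at least $\|T\|_\mu$.

For $\mathcal A_\delta$ take $T=z/2$. For $\mathcal C^r$ take $T=c\rho^rg(z/\rho)$, where $g(z)=ze^{-|z|^2}$, with $\rho=h^s$ if $r<1$ and $\rho=1$ if $r\ge1$. The derivatives of $g$ are bounded independently of the dimension, so \eqref{eq:scale} applies. Put $m=\E|z/\rho|^2\le C$. Jensen's inequality for the law weighted by $|z|^2$ gives $\E|g(z/\rho)|^2\ge me^{-6m}$. Thus $\|T\|_\mu\ge ch^{s\min(r,1)}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:holo} determines the logarithm of the risk up to constant factors, and not the exact exponent of $N$. The estimator of Theorem~\ref{thm:gauss} uses the Gaussian law, whereas those of Theorems~\ref{thm:smooth} and~\ref{thm:holo} do not use $\mu$. In all three theorems the outputs may be noisy, but the sensor readings are exact. The case $k=\infty$, $r=1$ of Theorem~\ref{thm:gauss} belongs to the fully observed theory of \cite{AGM,AMP,Liu}, and we do not claim it as new.
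\end{remark}

\section{Algorithm}\label{sec:algo}

We now describe the estimator of Theorems~\ref{thm:smooth} and~\ref{thm:holo} as a training procedure. It keeps the centers and the normalized weights of the Leray-Schauder model of \cite{Z}. The changes are that the sensors vary from sample to sample, the model is averaged over the sensors at test time, and the loss is \eqref{eq:loss}.

The reason for the last change is the identity
\[
\E\|M_a(t,u(t))-y\|^2=\E\|T_a(u)-y\|^2+\E\|M_a(t,u(t))-T_a(u)\|^2 .
\]
The ordinary squared loss is the left-hand side. It penalizes the variance of the model over the sensors, and so suppresses features such as \eqref{eq:feature}, which are accurate only on average. The two-view loss has expectation $\E\|T_a(u)-y\|^2$. This is true for any architecture in place of $M_a$, although our rates are proved for the dictionary \eqref{eq:feature}.

The quadratic form in \eqref{eq:quad} need not be convex. We may replace $\widehat G$ by the positive part of its symmetric part. This is the projection onto the cone of positive semidefinite matrices, which contains $G$, so $\|\widehat G-G\|_{\rm Frob}$ does not increase and the proof of Lemma~\ref{lem:two} is unchanged. Training is then a convex problem with at most $N^{1/24}$ unknown vectors, which may be sought in the span of the $y_i$. The procedure is given in Algorithm~\ref{algo}.

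\begin{algorithm}[h!]
\caption{Averaged Leray-Schauder estimator.}\label{algo}
\begin{algorithmic}[1]
\Require{Data $(t_i,u_i(t_i),y_i)_{i\le N}$; parameters $n,P,L$ with $2(n+P)\le k$}
\Ensure{An operator $\widehat T$ acting on whole functions}
\State{Choose an $h^s$-net of $\K$ and form the weights \eqref{eq:weights}}
\State{Form the features \eqref{eq:feature}}
\State{Evaluate the features on two disjoint groups of sensors of each sample}
\State{Compute $\widehat G$ and $\hat c$, and project $\widehat G$ onto the positive semidefinite cone}
\State{Minimize \eqref{eq:quad} subject to $\|a_\phi\|\le B$, obtaining $\hat a$}
\State{For a test input $u$, return $\widehat T(u)=\int M_{\hat a}(t,u(t))\,dt$}
\end{algorithmic}
\end{algorithm}

In applications the outputs are discretized as well. Under a regularity assumption on the outputs, as in \cite{ST}, a single point value is enough.

\begin{corollary}\label{cor:output}
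Let $V=L^2(D)$ and $\nu>0$, and suppose also that $T(u)$ lies in the unit ball of $H^\nu(D)$ for $\mu$-almost every $u$. Suppose that in place of $y_i$ the learner receives one independent uniform point $z_i\in D$ and the number $T(u_i)(z_i)$. Then the upper bounds on the risk in Theorems~\ref{thm:smooth}, \ref{thm:holo} and~\ref{thm:gauss} remain valid, with constants that also depend on $\nu$.
\end{corollary}

\begin{proof}
Let $m=\lfloor N^{1/4}/2\rfloor$, let $P_m$ be the projection onto $e_1,\dots,e_m$, and put $y=T(u)(z)\sum_{j\le m}e_j(z)e_j$. Then $\E[y\mid u]=P_mT(u)$ and $\E[\|y\|^2\mid u]\le2m\le N^{1/4}$. The operator $P_mT$ lies in the same class as $T$, so the theorems apply to it. The additional error is $\|T-P_mT\|_\mu\le Cm^{-\nu/d}\le CN^{-c}$.
\end{proof}

\section{Examples}\label{sec:ex}

We close with three consequences of the rates. They are asymptotic statements, and we have not carried out numerical experiments.

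Consider first the Darcy problem $-\nabla\cdot(e^u\nabla p)=f$ on $D$, where $p$ and the fixed source $f\in L^2$ have mean zero. On the complex $1$-neighborhood of $\K$ we have $|e^u|\le e^2$ and $\operatorname{Re}e^u\ge e^{-2}\cos1$. By the Lax--Milgram theorem and the holomorphy of inversion, $u\mapsto p$ is bounded and holomorphic there with values in $H^1$. After scaling, Theorem~\ref{thm:holo} and Corollary~\ref{cor:output} apply. So the solution operator can be learned with error $N^{-c}$, under any law on $\K$ and without knowledge of the equation. Each sample needs only $O(\log N/\log\log N)$ values of the coefficient and one value of the solution.

Next, let $T$ be a polynomial operator of fixed degree $P\ge1$ whose multilinear parts have norm at most $1$, such as a truncated Volterra series. In the proof of Lemma~\ref{lem:LS} we may then use the single center $0$ and omit the weights. With $L\asymp\log N$ we obtain the error $N^{-c}$, with $c$ depending on $P$, from only $2P$ sensors per sample. Thus for these operators the training resolution does not have to grow at all. Conversely, \eqref{eq:parity} shows that $P-1$ sensors do not suffice in general, however many samples are taken.

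Finally, the Burgers dataset of \cite{Z} is generated with the code of \cite{FNO}, where the initial conditions have law $N(0,625(25-\Delta)^{-2})$ on the circle. This is \eqref{eq:gauss} with $d=1$ and $s=3/2$. Under this law, $k$ fixed sensors leave a worst-case error of order at least $k^{-3/2}$ on every class $\mathcal C^r(L^2)$. With $k$ random sensors and enough samples, the minimax error has order $k^{-2}$ for Lipschitz operators, and $k^{-2r}$ in general.

\end{document}
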